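\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Th}{\vartheta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Counterexamples to the Modified Secrecy Function Conjecture for Every $l\ge 2$, and Log-Convexity of Theta Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the modified secrecy function conjecture of Ernvall-Hyt\"onen and Sethuraman is false for every $l\ge2$: for the $l$-modular lattice $E_8\oplus\sqrt l E_8$, both the original and the modified secrecy functions have a strict local minimum at $1/\sqrt l$. Moreover, for $l\ge 2$ no fixed reference lattice repairs the conjecture. We also prove that the conjecture becomes true, for every $l\ge1$ and all $l$-modular lattices in every dimension $n$, once the numerator of the secrecy function is replaced by $y^{-n/4}$. For $l\ge2$ this numerator is best possible on the interval $[1/l,1]$. The main step is to prove that $\log\Theta_L(y)$ is a strictly convex function of $\log y$ for every lattice $L$.
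\end{abstract}

\section{Introduction}\label{sec_intro}

Let $l$ be a positive integer. An integral lattice $\Lambda\subset\R^n$ with dual $\Lambda^*$ is called \textit{$l$-modular} \cite{Queb} if it is isometric to $\sqrt l\Lambda^*$. Its volume is then $l^{n/4}$, and the case $l=1$ is that of unimodular lattices. All our lattices have full rank and positive dimension. For any lattice $L\subset\R^n$ and $y>0$, we write
\[
\Theta_L(y)=\sum_{v\in L}e^{-\pi y|v|^2},
\]
and we put $\Th_3=\Theta_\Z$. The Poisson summation formula reads
\begin{equation}\label{poisson}
\Theta_{L^*}(1/y)=\vol(L)\,y^{n/2}\,\Theta_L(y).
\end{equation}

In coset coding for the Gaussian wiretap channel, the probability that the eavesdropper decodes correctly is bounded in terms of a theta series. This led Belfiore and Oggier \cite{BO} to rate a lattice by comparing its theta series with that of a cubic lattice. When $\Lambda$ is $l$-modular and the volumes are matched, the comparison gives the \textit{secrecy function}
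\begin{equation}\label{old_sf}
\Xi(y)=\frac{\Th_3(\sqrt l\,y)^n}{\Theta_\Lambda(y)}.
\end{equation}
It is invariant under $y\mapsto1/(ly)$, and its value at the symmetry point $1/\sqrt l$ is called the \textit{weak secrecy gain}. This value was conjectured to be the maximum of $\Xi$ by Belfiore and Sol\'e \cite{BS} for $l=1$, and by Oggier, Sol\'e and Belfiore \cite{OSB} for all $l$.

Ernvall-Hyt\"onen and Sethuraman \cite{EHS} disproved the general conjecture with the $4$-modular lattice $\Z\oplus\sqrt2\Z\oplus2\Z$. They proposed to use $D^{(l)}=\Z\oplus\sqrt l\Z$ as the reference lattice instead, and conjectured that the \textit{modified secrecy function}
\begin{equation}\label{mod_sf}
\Xi_l(y)=\frac{\bigl(\Th_3(y)\Th_3(ly)\bigr)^{n/2}}{\Theta_\Lambda(y)}
\end{equation}
is maximal at $1/\sqrt l$ for every $l$-modular $\Lambda$. They verified this for their counterexample and for a list of $2$-modular lattices. Vesalainen and Ernvall-Hyt\"onen \cite{VEH} later found counterexamples to the conjecture of \cite{OSB} for every $l\ge2$, and proved that all of these satisfy the modified conjecture. They also gave a test for the modified conjecture that applies to individual lattices, under a rational equivalence condition, for certain small $l$. To our knowledge, the modified conjecture has not previously been decided for any $l$.

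We show in this paper that it fails for every $l\ge2$. For the $16$-dimensional lattice $E_8\oplus\sqrt lE_8$, the point $1/\sqrt l$ is a strict local \textit{minimum} of both $\Xi$ and $\Xi_l$ (Theorem \ref{thm_E8}). A further change of reference lattice cannot help. Given $l\ge2$ and any fixed reference lattice, we find $l$-modular lattices whose secrecy function exceeds its value at $1/\sqrt l$ by a factor exponential in the dimension (Corollary \ref{cor_noref}).

We also find a form of the conjecture that is true. With $y^{-n/4}$ as numerator, the secrecy function of \textit{every} $l$-modular lattice, for every $l\geq 1$, increases strictly up to $1/\sqrt l$ and decreases strictly afterwards (Theorem \ref{thm_true}). This numerator is the limiting case of the two above. For $l\geq2$ and an arbitrary numerator of the form $R(y)^n$, we determine the exact exponential rate of the worst failure at each point of $[1/l,1]$ (Theorem \ref{thm_sharp}). In particular, $y^{-n/4}$ cannot be improved on that interval.

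The general statements rest on a fact about arbitrary lattices: $\log\Theta_L(y)$ is strictly convex in $\log y$ (Theorem \ref{thm_convex}). Faulhuber and Steinerberger \cite{FS} proved this for $L=\Z$, and their result covers all lattices with an orthogonal basis. The closest result we know for general lattices is a fourth moment inequality of Regev and Stephens-Davidowitz \cite{RS}, which we compare with ours in Remark \ref{rem_RS}.

We do not settle the original conjecture for $l=1$. See \cite{EH} for some cases of it, and \cite{Kom,SDS} for recent work on the related inequality $\Xi\ge1$. For $l=1$, Theorem \ref{thm_true} establishes a consequence of that conjecture, namely that $y^{n/4}\Theta_\Lambda(y)$ is smallest at $y=1$.

\section{The Lattice $E_8\oplus\sqrt lE_8$}\label{sec_E8}

In this section we give one counterexample to both conjectures for each $l\ge2$. If $M\subset\R^m$ is unimodular, then $M\oplus\sqrt lM$ is $l$-modular. Indeed, it is integral, and it is the image of its dual $M\oplus l^{-1/2}M$ under the similarity $(u,v)\mapsto\sqrt l\,(v,u)$.

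\begin{theorem}\label{thm_E8}
Let $l\ge2$ and $\Lambda=E_8\oplus\sqrt lE_8$. Then both $\Xi_l$ and $\Xi$ have a strict local minimum at $y=1/\sqrt l$.
\end{theorem}

Besides $\Th_3$, we need the functions
\[
\Th_2(y)=\sum_{j\in\Z}e^{-\pi y(j+1/2)^2},\qquad \Th_4(y)=\sum_{j\in\Z}(-1)^je^{-\pi yj^2}.
\]
Put $\lambda=\Th_2^4/\Th_3^4$ and $z=\lambda(1-\lambda)$. Thus $\lambda\in(0,1)$ is the square of the elliptic modulus, and $1-\lambda=\Th_4^4/\Th_3^4$. We use the following classical formulas \cite[Chapters 2 and 4]{BB}:
\begin{equation}\label{lambda_facts}
\lambda(1/y)=1-\lambda(y),\qquad \frac{d\lambda}{dy}=-\pi\Th_3^4\,\lambda(1-\lambda),\qquad \lambda(\sqrt2)=(\sqrt2-1)^2.
\end{equation}
By \cite[Chapter 4, Section 8]{CS},
\begin{equation}\label{E8_theta}
\Theta_{E_8}=\tfrac12\bigl(\Th_2^8+\Th_3^8+\Th_4^8\bigr)=\Th_3^8\,(1-z).
\end{equation}
Define $\varphi(s)=-\log\bigl(1-z(e^s)\bigr)$. The first of Equations \ref{lambda_facts} shows that $\varphi$ is even.

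\begin{lemma}\label{lem_phi}
We have $\varphi''(s)>0$ whenever $e^s\ge\sqrt2$.
\end{lemma}
\begin{proof} See Appendix \ref{app_phi}. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm_E8}]
Let $a=\frac12\log l$. Since $\Theta_\Lambda(y)=\Theta_{E_8}(y)\Theta_{E_8}(ly)$, Equation \ref{E8_theta} gives
\[
\log\Xi_l\bigl(e^s/\sqrt l\bigr)=\varphi(s-a)+\varphi(s+a)=\varphi(a-s)+\varphi(a+s).
\]
At $s=0$ the first derivative of this function vanishes. The second derivative is $2\varphi''(a)$, which is positive by Lemma \ref{lem_phi}. This proves the claim for $\Xi_l$. Next,
\[
\Xi(y)=\Xi_l(y)\left(\frac{\Th_3(\sqrt l\,y)^2}{\Th_3(y)\Th_3(ly)}\right)^{8}.
\]
For every $l\ge2$, the quotient in parentheses has its global minimum at $1/\sqrt l$; this is \cite[Theorem 6]{VEH} applied to $D^{(l)}$. The claim for $\Xi$ follows.
\end{proof}

\begin{remark}
The two summands of $\Lambda$ contribute peaks at $y=1$ and $y=1/l$, and the symmetry point lies in the valley between them. For $l=2$, for example, $\Xi_2(1/\sqrt2)\approx1.3588$ while $\Xi_2(1)\approx1.3725$.
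\end{remark}

\section{Log-Convexity of Theta Series}\label{sec_convex}

The Cauchy--Schwarz inequality shows that $\log\Theta_L(y)$ is convex in $y$. Convexity in $\log y$ is a stronger property, and it fails for general sums of exponentials, such as $1+e^{-y}$.

\begin{theorem}\label{thm_convex}
For every lattice $L\subset\R^n$ and every real $s$,
\[
\frac{d^2}{ds^2}\log\Theta_L(e^s)>0.
\]
\end{theorem}

Fix $s$, put $K=\sqrt{2\pi e^s}\,L$, and let $X$ be a random vector in $K$ that takes the value $v$ with probability proportional to $e^{-|v|^2/2}$. Termwise differentiation gives
\begin{equation}\label{second_der}
4\,\frac{d^2}{ds^2}\log\Theta_L(e^s)=\Var\bigl(|X|^2\bigr)-2\,\E|X|^2.
\end{equation}
We will write the right side as a sum of three averages over a torus, and then show that each is nonnegative and one is positive.

Let $U=4\pi K^*$ and $T=\R^n/U$. Define a smooth, positive, even function on $T$ by
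\begin{equation}\label{p_def}
p(x)=\sum_{u\in U}e^{-|x-u|^2/4}=c\sum_{v\in K}e^{-|v|^2/4}\,e^{\imath\, v\cdot x/2}.
\end{equation}
The second expression comes from Poisson summation, and $c>0$ is a constant. For a continuous function $f$ on $T$, write
\[
\langle f\rangle=\frac{\int_Tf\,p^2\,dx}{\int_Tp^2\,dx}.
\]
We introduce a vector field $V$ and its symmetric Jacobian matrix $H$,
\[
V=-2\,\nabla\log p,\qquad H=-2\,\nabla^2\log p,
\]
and the scalar functions
\[
g=|V|^2,\qquad h=\tr H,\qquad r=V^tHV.
\]
All of these are smooth and $U$-periodic. For a matrix $A$, let $\|A\|^2$ be the sum of the squares of its entries.

\begin{proposition}\label{prop_identity}
We have $\E|X|^2=\langle g\rangle$, and
\begin{equation}\label{identity}
\Var\bigl(|X|^2\bigr)-2\,\E|X|^2
=\bigl\langle(h-\langle h\rangle)^2\bigr\rangle+\langle g-r\rangle+3\bigl\langle\|H\|^2-g\bigr\rangle.
\end{equation}
\end{proposition}

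\begin{proof}
From the definitions,
\[
\nabla p=-\tfrac12Vp,\qquad \nabla^2p=\tfrac14(VV^t-2H)\,p,\qquad \Delta p=\tfrac14(g-2h)\,p.
\]
By Equation \ref{p_def}, the squared Fourier coefficient of $p$ at the frequency $v/2$ is proportional to the probability that $X=v$. Parseval's identity, applied in turn to $\nabla p$, $\Delta p$ and $\nabla^2p$, therefore gives
\begin{align}
\E|X|^2&=\langle g\rangle,\label{P1}\\
\E|X|^4&=\bigl\langle g^2-4gh+4h^2\bigr\rangle,\label{P2}\\
\E|X|^4&=\bigl\langle g^2-4r+4\|H\|^2\bigr\rangle.\label{P3}
\end{align}
In the last line we used $\sum_{i,j}v_i^2v_j^2=|v|^4$.

For a smooth function $f$ on $T$, the divergence of $fp^2V$ is $\bigl(V\cdot\nabla f+f(h-g)\bigr)p^2$, and its integral over $T$ is zero. Take $f=1$, and then $f=g$, for which $\nabla g=2HV$. We obtain
\begin{equation}\label{ibp}
\langle h\rangle=\langle g\rangle,\qquad \langle gh\rangle=\langle g^2\rangle-2\langle r\rangle.
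\end{equation}
Equation \ref{P2} now becomes $\E|X|^4=\langle-3g^2+8r+4h^2\rangle$. Adding three times Equation \ref{P3} eliminates $g^2$, and division by $4$ leaves
\[
\E|X|^4=\bigl\langle h^2-r+3\|H\|^2\bigr\rangle.
\]
Subtracting $(\E|X|^2)^2+2\,\E|X|^2=\langle h\rangle^2+2\langle g\rangle$ yields Equation \ref{identity}.
\end{proof}

\begin{lemma}\label{lem_hessian}
We have $\langle g-r\rangle>0$.
\end{lemma}

\begin{proof}
We use the standard description of $\nabla^2\log p$ as a shifted covariance. Write
\[
-2\log p(x)=\frac{|x|^2}{2}-2\log\sum_{u\in U}e^{-|u|^2/4+u\cdot x/2}.
\]
Differentiating twice, we see that $I-H(x)$ is half the covariance matrix of the distribution on $U$ with weights proportional to $e^{-|x-u|^2/4}$. Since $U$ lies in no affine hyperplane, this matrix is positive definite. Hence $g-r=V^t(I-H)V$ is nonnegative, and it is positive wherever $V\neq0$. Finally, $V$ is not identically zero, because $\langle g\rangle=\E|X|^2>0$.
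\end{proof}

For the last term of Equation \ref{identity} we use the Gaussian Poincar\'e inequality \cite[Section 4.1]{BGL}. It states that if $\gamma$ is the standard Gaussian measure on $\R^n$, and $f$ is smooth and bounded with bounded gradient and $\int f\,d\gamma=0$, then
\begin{equation}\label{poincare}
\int f^2\,d\gamma\le\int|\nabla f|^2\,d\gamma.
\end{equation}
The key observation is that $p^2$ is a mixture of standard Gaussians, each centered at a point about which $V$ is odd.

\begin{lemma}\label{lem_poincare}
We have $\langle\|H\|^2-g\rangle\ge0$.
\end{lemma}

\begin{proof}
Let $f$ be continuous on $T$. Unfolding one factor of $p$ and expanding the other, we find
\begin{align}
\int_Tf\,p^2\,dx&=\sum_{u\in U}\int_{\R^n}f(x)\,e^{-(|x|^2+|x-u|^2)/4}\,dx\nonumber\\
&=(2\pi)^{n/2}\sum_{u\in U}e^{-|u|^2/8}\int f\Bigl(\frac u2+x\Bigr)\,d\gamma(x).\label{mixture}
\end{align}
Fix $u\in U$. As $p$ is even and $U$-periodic,
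\[
p(u/2-x)=p(x-u/2)=p(u/2+x).
\]
So each coordinate of $V(u/2+x)$ is an odd function of $x$, and has mean zero under $\gamma$. It is also smooth and periodic, so Inequality \ref{poincare} applies to it. Summing over the $n$ coordinates gives
\[
\int g\Bigl(\frac u2+x\Bigr)\,d\gamma(x)\le\int\Bigl\|H\Bigl(\frac u2+x\Bigr)\Bigr\|^2\,d\gamma(x).
\]
Thus every term of the sum in Equation \ref{mixture} is nonnegative when $f=\|H\|^2-g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_convex}]
On the right side of Equation \ref{identity}, the first term is nonnegative, the second is positive by Lemma \ref{lem_hessian}, and the third is nonnegative by Lemma \ref{lem_poincare}. Now apply Equation \ref{second_der}.
\end{proof}

\begin{remark}\label{rem_RS}
Let $C$ be the covariance matrix of $X$. Theorem \ref{thm_convex} says that $\Var(|X|^2)>2\tr C$. The fourth moment inequality of Regev and Stephens-Davidowitz \cite[Proposition 3.3]{RS}, summed over pairs of coordinates, gives $\Var(|X|^2)\ge2\tr(C^2)$. The latter bound is weaker, since the eigenvalues of $C$ lie in $(0,1)$. For a unimodular lattice at $y=1$ one has $C=I/2$, and the two bounds are $n$ and $n/2$.

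The splitting of a product of two Gaussians in Equation \ref{mixture} is the device behind the classical addition formula for theta functions, and it is also the starting point of \cite{RS}. The plan of deriving such a differential inequality from a variance bound was suggested by the theorem of Moore and Shannon \cite{MS} that reliability functions are S-shaped.
\end{remark}

\section{Limiting Secrecy Function}\label{sec_limit}

The numerators in Equations \ref{old_sf} and \ref{mod_sf} belong to a single family. Scale $D^{(N)}=\Z\oplus\sqrt N\Z$ to have volume $\sqrt l$. By Equation \ref{poisson}, the theta series of the scaled lattice is
\[
\Th_3\bigl(y\sqrt{l/N}\bigr)\,\Th_3\bigl(y\sqrt{lN}\bigr)
=(N/l)^{1/4}\,y^{-1/2}\;\Th_3\bigl(\sqrt{N/l}\,/y\bigr)\,\Th_3\bigl(y\sqrt{lN}\bigr).
\]
Its $(n/2)$-th power is the numerator of $\Xi$ when $N=1$, and the numerator of $\Xi_l$ when $N=l$. As $N\to\infty$, the last two factors tend to $1$, while the constant $(N/l)^{1/4}$ has no effect on the location of a maximum. We therefore define the \textit{limiting secrecy function} of $\Lambda\subset\R^n$ by
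\begin{equation}\label{lim_sf}
\Xi_\infty(y)=\frac{y^{-n/4}}{\Theta_\Lambda(y)}.
\end{equation}

\begin{theorem}\label{thm_true}
Let $l\ge1$, and let $\Lambda$ be any $l$-modular lattice. Then $\Xi_\infty$ is strictly increasing on $(0,1/\sqrt l\,]$ and strictly decreasing on $[1/\sqrt l,\infty)$. In particular, it has a unique global maximum, at $1/\sqrt l$.
\end{theorem}

\begin{proof}
Since $\Lambda^*$ is isometric to $l^{-1/2}\Lambda$, Equation \ref{poisson} gives
\[
\Theta_\Lambda\bigl(1/(ly)\bigr)=l^{n/4}y^{n/2}\,\Theta_\Lambda(y),
\]
that is, $\Xi_\infty(1/(ly))=\Xi_\infty(y)$. So the function $F(s)=-\log\Xi_\infty(e^s/\sqrt l)$ is even, and $F'(0)=0$. It differs from $\log\Theta_\Lambda(e^s/\sqrt l)$ by an affine function of $s$, so $F''>0$ by Theorem \ref{thm_convex}. Hence $F'(s)$ has the sign of $s$.
\end{proof}

\begin{remark}
The proof uses only that $\Lambda$ and $\sqrt l\Lambda^*$ have the same theta series. It therefore applies also to isodual and formally unimodular lattices, whether or not they are integral.
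\end{remark}

\begin{remark}
At $y=1/\sqrt l$, the functions $\Xi$, $\Xi_l$ and $\Xi_\infty$ agree up to factors that depend only on $n$ and $l$. Thus, up to such a factor, the weak secrecy gain of every $l$-modular lattice equals the maximum of $\Xi_\infty$.
\end{remark}

\section{Other Reference Lattices}\label{sec_other}

We now ask which other numerators could serve. Let $R$ be any positive function on $(0,\infty)$, and write $y_0=1/\sqrt l$. For an $l$-modular lattice $\Lambda\subset\R^n$, put
\[
\Xi^R_\Lambda(y)=\frac{R(y)^n}{\Theta_\Lambda(y)},\qquad\text{and let}\qquad
\rho(y)=\frac{y^{1/4}R(y)}{y_0^{1/4}R(y_0)}.
\]
Taking a lattice $\Gamma\subset\R^d$ as the reference means taking $R=\Theta_\Gamma^{1/d}$. The choices $\Gamma=l^{1/4}\Z$ and $\Gamma=D^{(l)}$ give $\Xi$ and $\Xi_l$.

We will replace $E_8$ in Section \ref{sec_E8} by the lattices of the following lemma. The lemma is a standard consequence of the Siegel--Weil formula, which was applied to secrecy gains in \cite[Section VI]{OSB}.

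\begin{lemma}\label{lem_siegel}
For every positive multiple $m$ of $8$, there is a unimodular lattice $M\subset\R^m$ with $\Theta_M(1)<4$.
\end{lemma}
\begin{proof} See Appendix \ref{app_siegel}. \end{proof}

\begin{theorem}\label{thm_sharp}
Let $l\ge2$.
\begin{enumerate}
\item[(a)] For every $l$-modular lattice $\Lambda\subset\R^n$ and every $y>0$,
\[
\frac{\Xi^R_\Lambda(y)}{\Xi^R_\Lambda(y_0)}\le\rho(y)^n.
\]
\item[(b)] For every positive multiple $n$ of $16$ there is an $l$-modular lattice $\Lambda_n\subset\R^n$, not depending on $R$, such that
\[
\frac{\Xi^R_{\Lambda_n}(y)}{\Xi^R_{\Lambda_n}(y_0)}\ge\frac{\rho(y)^n}{16}\qquad\text{for all } y\in[1/l,1].
\]
\end{enumerate}
Consequently, for $y\in[1/l,1]$, the supremum of $\bigl(\Xi^R_\Lambda(y)/\Xi^R_\Lambda(y_0)\bigr)^{1/\dim\Lambda}$ over all $l$-modular lattices $\Lambda$ is exactly $\rho(y)$.
\end{theorem}

\begin{proof}
By the definitions,
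\begin{equation}\label{ratio}
\frac{\Xi^R_\Lambda(y)}{\Xi^R_\Lambda(y_0)}=\rho(y)^n\,\frac{\Xi_\infty(y)}{\Xi_\infty(y_0)},
\end{equation}
so (a) follows from Theorem \ref{thm_true}.

For (b), take $M$ from Lemma \ref{lem_siegel} with $m=n/2$, and let $\Lambda_n=M\oplus\sqrt lM$. Equation \ref{poisson}, applied to $M$, shows that for this lattice
\[
\frac1{\Xi_\infty(y)}=y^{m/2}\,\Theta_M(y)\,\Theta_M(ly)=\Theta_M(1/y)\,\Theta_M(ly).
\]
If $1/l\le y\le1$, then both $1/y$ and $ly$ are at least $1$. Since $\Theta_M$ is decreasing and exceeds $1$, both factors lie between $1$ and $4$. Thus $1/16\le\Xi_\infty\le1$ on $[1/l,1]$, and this interval contains $y_0$. Equation \ref{ratio} now gives (b). The last assertion follows from (a) and (b) on letting $n\to\infty$.
\end{proof}

\begin{corollary}\label{cor_criterion}
Let $l\ge2$. The restriction of $\Xi^R_\Lambda$ to $[1/l,1]$ attains its maximum at $y_0$ for every $l$-modular lattice $\Lambda$ if and only if
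\[
\frac{R(y)}{R(y_0)}\le\Bigl(\frac{y}{y_0}\Bigr)^{-1/4}\qquad\text{for all }y\in[1/l,1].
\]
\end{corollary}
\begin{proof}
The condition says that $\rho\le1$ on $[1/l,1]$. Apply the last assertion of Theorem \ref{thm_sharp}.
\end{proof}

Thus, among numerators $R^n$ with a given value at $y_0$, the numerator of $\Xi_\infty$ is the largest on $[1/l,1]$ for which the conjecture holds. A second application of Theorem \ref{thm_convex} shows that no theta series qualifies.

\begin{corollary}\label{cor_noref}
Let $l\ge2$, let $\Gamma\subset\R^d$ be any lattice, and let $R=\Theta_\Gamma^{1/d}$. There is a constant $b>1$, depending only on $l$ and $\Gamma$, such that the $l$-modular lattices $\Lambda_n$ of Theorem \ref{thm_sharp} satisfy
\[
\max\bigl\{\Xi^R_{\Lambda_n}(1/l),\ \Xi^R_{\Lambda_n}(1)\bigr\}\ \ge\ \frac{b^n}{16}\ \Xi^R_{\Lambda_n}(1/\sqrt l).
\]
In particular, the secrecy function conjecture with reference lattice $\Gamma$ fails in every sufficiently large dimension divisible by $16$.
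\end{corollary}

\begin{proof}
By Theorem \ref{thm_convex} applied to $\Gamma$, the function $\log\rho(y)$ is strictly convex in $\log y$. Since $y_0$ is the geometric mean of $1/l$ and $1$, we get $\rho(1/l)\rho(1)>\rho(y_0)^2=1$. Take $b=\max\{\rho(1/l),\rho(1)\}$ and apply Theorem \ref{thm_sharp}(b).
\end{proof}

For the two reference lattices of Section \ref{sec_intro} we have $\rho(1/l)=\rho(1)$, and the constant is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Function & Reference lattice & $b=\rho(1)$ & Value for $l=2$\\
\hline
$\Xi$ & $l^{1/4}\Z$ & $l^{1/8}\,\Th_3(\sqrt l)/\Th_3(1)$ & $\approx1.027$\\
\hline
$\Xi_l$ & $D^{(l)}$ & $\sqrt{\Th_3(1)\Th_3(l)}\,/\,\Th_3(\sqrt l)$ & $\approx1.020$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
When $l=1$ the interval $[1/l,1]$ shrinks to a point. This is why our construction yields no counterexample to the conjecture of Belfiore and Sol\'e for unimodular lattices.
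\end{remark}

\appendices

\section{Proof of Lemma \ref{lem_phi}}\label{app_phi}

\begin{proof}
Let $y=e^s$, and let primes denote derivatives with respect to $s$. Put $w=\pi y\,\Th_3(y)^4$. By Equations \ref{lambda_facts} we have $\lambda'=-wz$. Using $(1-2\lambda)^2=1-4z$, we find
\[
z'=-(1-2\lambda)\,wz,\qquad z''=z\bigl((1-6z)\,w^2-(1-2\lambda)\,w'\bigr).
\]
Since $\varphi''=\bigl((1-z)z''+(z')^2\bigr)/(1-z)^2$, it follows that
\begin{equation}\label{phi_second}
\frac{(1-z)^2}{z}\,\varphi''=(1-6z+2z^2)\,w^2-(1-z)(1-2\lambda)\,w'.
\end{equation}

Now let $y\ge\sqrt2$. By Equations \ref{lambda_facts}, $\lambda$ is decreasing, so $0<\lambda\le3-2\sqrt2<1/2$. Therefore
\[
0<z\le(3-2\sqrt2)(2\sqrt2-2)=10\sqrt2-14<\frac17,
\]
where the last step is the inequality $2\cdot70^2<99^2$. In particular, $1-6z+2z^2>0$. We also have $0<1-2\lambda<1-2z$, because $z<\lambda<1/2$. Finally, $w>\pi\sqrt2>4$, and $w'<w$ because $\Th_3$ is decreasing. The right side of Equation \ref{phi_second} is thus greater than
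\[
w\bigl(4(1-6z+2z^2)-(1-z)(1-2z)\bigr)=w\,(3-21z+6z^2),
\]
which is positive since $z<1/7$.
\end{proof}

\section{Proof of Lemma \ref{lem_siegel}}\label{app_siegel}

\begin{proof}
Give each isometry class of even unimodular lattices $M\subset\R^m$ a weight proportional to $1/|\mathrm{Aut}(M)|$. The Siegel--Weil formula \cite[Chapter VII, Section 6]{Serre} states that the weighted average of $\Theta_M(y)$ is the Eisenstein series
\[
\frac12\sum_{\substack{(c,d)\in\Z^2\\ \gcd(c,d)=1}}(c\,\imath y+d)^{-m/2}.
\]
Since $m\ge8$, its value at $y=1$ is at most $\frac12\sum_{(c,d)\ne(0,0)}(c^2+d^2)^{-2}$. In this last sum, the eight pairs with $\max(|c|,|d|)=1$ contribute $5$. For $j\ge2$, there are $8j$ pairs with $\max(|c|,|d|)=j$, and each contributes at most $j^{-4}$. As
\[
\sum_{j\ge2}j^{-3}<\frac18+\int_2^\infty x^{-3}\,dx=\frac14,
\]
the average is less than $\frac12(5+2)<4$. Hence some $M$ has $\Theta_M(1)<4$.
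\end{proof}

\end{document}
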